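# The Exact Rate of Robust Importance Weighting with a Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel mean matching (KMM) corrects covariate shift with weights confined to $[0,B]$, and the robust estimator of Lam, Li and Prusty adds a regression control variate to reduce its variance. The guarantees for both treat $B$ as a constant, although it is often set so high that it never binds. For the Gaussian kernel, we determine the exact rate of both estimators jointly in the sample size $n$ and in $B\le\infty$. For a smooth regression function and densities bounded above and below on any convex body in $\mathbb R^d$, the rate is $(n/B+r_n^{-d})^{-1/2}$, where $r_n$ is the typical covering radius of the sample in Dubiner's metric. No control variate fitted on separate data improves it, and neither does the true regression function. With a loose bound $B$, the rate is $n^{-1/4}$ on every polytope in every dimension, and $(n/\log n)^{-d/(2d+2)}$ on smooth bodies with $d\ge2$. For normal covariates and $B=\infty$ it is at best logarithmic. All of this holds even when there is no shift.

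## 1 Introduction

Under covariate shift, labelled training data and unlabelled test data share the conditional law of the label but not the law of the covariate. A basic task is to estimate the mean test label. KMM (Huang et al., 2007; Gretton et al., 2009) averages the training labels with weights in $[0,B]$, chosen to match the two samples in a reproducing kernel Hilbert space (RKHS). Yu and Szepesvári (2012) bound its error by $O(Bn_{tr}^{-1/2}+n_{te}^{-1/2})$ when the regression function lies in the RKHS.

Lam, Li and Prusty (2020) point to a practical weakness: most weights vanish while a few become huge. They associate this with a large shift. To reduce the variance, they apply the weights to the residuals of a nonparametric regression (NR), aiming to do at least as well as the better of KMM and NR.

These analyses give upper bounds only, and the bounds are vacuous once $B\ge\sqrt{n_{tr}}$. That regime matters, because the true bound on the density ratio is unknown. For instance, Section 5.3 of Lam et al. takes $B=1000$ with at most 500 training points and an average weight below 2. The bound then cannot bind, and the program is the one with $B=\infty$.

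We find the exact rate over the whole range of $B$. The weights have effective sample size $n/B+r_n^{-d}$, and the order of the second term depends only on the shape of the support. Thus the known dependence on $B$ can be improved from $B$ to $\sqrt B$, and it eventually saturates, but a control variate gains nothing more. With a loose bound, the robust estimator is polynomially slower than NR.

Three lines of work are close to ours.

- Kallus (2020) and Hirshberg, Maleki and Zubizarreta (2019) obtain root-$n$ guarantees for kernel weights that carry a variance penalty. We determine what happens without one.
- Polyanskiy and Wu (2020) prove sparsity of the maximum likelihood estimator of a Gaussian mixture by counting the zeros of an analytic optimality function. Han, Shen and Wu (2026) extend their result to all dimensions. We borrow this strategy, with a different counting argument.
- Migliorati and Nobile (2018), Hayakawa, Lyons and Oberhauser (2021), and Neumayer, Schäfer and Ullrich (2026) study positive quadrature on random nodes. Hayakawa (2026) bounds its RKHS error by a spectral tail plus a term of order at least $1/n$. Our argument needs two-sided estimates. We obtain the exact order of the attainable degree, and of the logarithm of the Gaussian kernel error, on every convex body.

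Section 2 fixes the setting and Section 3 states the results. Section 4 treats empirical risk minimization, and Section 5 gives examples. All proofs are in the Appendix.

## 2 Background and Motivation

Let $P$ and $Q$ be the training and test covariate laws on $\mathbb R^d$, and let $\beta=dQ/dP$. The weights are computed from $n$ training pairs $(x_j,y_j)$ and $m$ test covariates, with empirical covariate laws $\hat P$ and $\hat Q$. We write $Qh=\int h\,dQ$ and $g(x)=\mathbb E[Y\mid x]$. The target is $\nu=Qg$.

**Assumption 1.** The two samples are independent and each is i.i.d. The law of $Y$ given $x$ is the same in both populations, with $|Y|\le1$ and $\operatorname{Var}(Y\mid x)\ge\sigma^2>0$.

**Assumption 2.** $P$ and $Q$ are supported on a compact convex set $\mathcal X$ with nonempty interior, on which their densities are bounded away from $0$ and $\infty$. Also, $m\ge n$.

**Assumption 3.** $B_0\le B\le\infty$ for a fixed finite $B_0>\sup\beta$.

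The kernel is $K(x,x')=e^{-|x-x'|^2/2}$, with RKHS $\mathcal H$ and feature map $\Phi$. Rescaling covers any other fixed bandwidth. We write $Z_n\asymp_P a_n$ if both $Z_n/a_n$ and $a_n/Z_n$ are bounded in probability.

### 2.1 Preliminaries and Existing Approaches

The KMM weights are $\hat\beta_j=n\hat w_j$, where $\hat w$ solves

$$
\min_w\ L(w)^2:=\Big\|\sum_j w_j\Phi(x_j)-\hat Q\Phi\Big\|_{\mathcal H}^2
\quad\text{s.t.}\quad 0\le w_j\le \frac Bn,\quad \Big|\sum_jw_j-1\Big|\le\epsilon. \tag{1}
$$

The quantities $m$, $B$ and $\epsilon\in[0,\infty]$ may all vary with $n$. Put $\hat L=L(\hat w)$. For a control variate $\hat g$, define

$$
V(\hat g)=\sum_j\hat w_j\big(y_j-\hat g(x_j)\big)+\hat Q\hat g .
$$

Then $V_{KMM}=V(0)$. The robust estimator is $V_R=V(\hat g_\gamma)$, where $\hat g_\gamma$ minimizes the average squared error plus $\gamma\|f\|_{\mathcal H}^2$. It may be fitted on held-out pairs or on the same pairs. We allow any $\gamma$ bounded below by a fixed power of $1/n$, which covers the choices of Lam et al.

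Call $\hat g$ *external* if, given the covariates, it is independent of $y_1,\dots,y_n$. This includes $g$ itself and the output of any learning algorithm run on held-out labels.

The benchmark is $V_{NR}=\hat Q\hat g_{1/n}$, fitted on the $n$ pairs. It equals $\sum_ja_jy_j$, where $a$ minimizes $L(a)^2+|a|^2$ over $\mathbb R^n$ (Hirshberg et al., 2019, Lemma 1). Comparing $a$ with the vector $(\beta(x_j)/n)_j$ gives, for $g\in\mathcal H$, the known bound

$$
\mathbb E(V_{NR}-\nu)^2\le C(1+\|g\|_{\mathcal H}^2)\Big(\frac{\sup\beta}{n}+\frac1m\Big). \tag{2}
$$

### 2.2 Motivation

Two informal observations suggest the answer.

**Moment Matching.** The Gaussian kernel penalizes errors in low moments far more than errors in high ones. Program (1) therefore matches moments up to about the highest degree $D$ that nonnegative weights allow. Its solution lies near the boundary of a moment cone of dimension about $D^d$, so we expect about $D^d$ weights strictly between the bounds.

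**Holes in the Sample.** Matching fails once some polynomial is nonpositive on the training points but has positive test mean. Such a polynomial needs a hole in the training sample. Polynomials resolve finer detail near the boundary, so holes should be measured in a metric that reflects this.

For a unit vector $u$, define the depth $t_u$ and the metric $\varrho$ on $\mathcal X$ by

$$
t_u(x)=\frac{\max_{y\in\mathcal X}\langle u,y-x\rangle}{\operatorname{diam}\mathcal X},\qquad
\varrho(x,y)=\max_{|u|=1}\Big|\sqrt{t_u(x)}-\sqrt{t_u(y)}\Big| .
$$

This is the metric of Dubiner (1995), in the form used by Dai and Prymak (2024). Let $U(x,r)$ be its closed ball, $\mu$ the uniform law on $\mathcal X$, and $v(x,r)=\mu(U(x,r))$. Define

$$
I_n(r)=\int_{\mathcal X}\frac{e^{-nv(x,r)}}{v(x,r)}\,d\mu(x),\qquad r_n=\inf\{r>0:I_n(r)\le1\}.
$$

Roughly, $I_n(r)$ counts the empty balls of radius $r$. The proofs of Lemmas 5 and 6 show that $\max_x\min_j\varrho(x,x_j)\asymp_Pr_n$.

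## 3 Exact Rate of the Robust Estimator

**Theorem 1.** *Under Assumptions 1–3, let $N=n/B+r_n^{-d}$.*

*(a) The weights satisfy*

$$
\#\{j:\hat w_j>0\}\asymp_PN,\qquad \sum_j\hat w_j^2\asymp_P\frac1N,\qquad \max_j\hat w_j\asymp_P\frac1N .
$$

*(b) For every $g$ and every sequence of external control variates,*

$$
\lim_{a\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(|V(\hat g)-\nu|\le aN^{-1/2}\big)=0 .
$$

*(c) If $g\in C^s(\mathbb R^d)$ for an integer $s\ge1$, the errors of $V_{KMM}$ and $V_R$ are $O_P(N^{-1/2}+r_n^s)$. If $s>d$, then*

$$
|V_{KMM}-\nu|\asymp_PN^{-1/2}\qquad\text{and}\qquad|V_R-\nu|\asymp_PN^{-1/2}.
$$

**Corollary 1.** *Take the setting of Theorem 1(c) with $s>d$. If $\mathcal X$ is a polytope, then $r_n\asymp n^{-1/(2d)}$ and*

$$
|V_R-\nu|\asymp_P\min\big\{\sqrt{B/n},\ n^{-1/4}\big\}.
$$

*If $d\ge2$ and $\mathcal X$ has a $C^2$ boundary, then $r_n\asymp(\log n/n)^{1/(d+1)}$ and*

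$$
|V_R-\nu|\asymp_P\min\big\{\sqrt{B/n},\ (\log n/n)^{d/(2d+2)}\big\}.
$$

*For $d\ge2$, no convex body gives a faster rate than the latter.*

Three consequences follow. First, $V_R$ has the canonical rate $n^{-1/2}$ if and only if $B$ stays bounded. This agrees with Proposition 1 of Lam et al., where $B$ is fixed, and shows that it cannot be made uniform in $B$.

Second, what enters the rate is the bound $B$ supplied by the user, rather than the size of the shift. On a polytope with $g\in\mathcal H$, comparison with (2) shows that $V_R$ loses to $V_{NR}$ by a factor of order at least $\min\{B,\sqrt n\}$ in mean squared error. By part (b), a better regression method cannot repair this.

Third, part (c) improves the known upper bounds for regular designs. For the Gaussian kernel and finitely smooth $g$, Theorem 3 of Yu and Szepesvári and Proposition 2 of Lam et al. give logarithmic rates. Under Assumptions 2 and 3, the rate is polynomial.

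Theorem 1 rests on a threshold for positive quadrature. Let $\Pi_D$ denote the polynomials of total degree at most $D$.

**Theorem 2.** *Under Assumptions 1–3, let $D_n^*$ be the largest $D$ for which some $w\ge0$ satisfies $\sum_jw_jp(x_j)=\hat Qp$ for all $p\in\Pi_D$. Then*

$$
D_n^*\asymp_P\frac1{r_n},\qquad \log\frac1{\hat L}\asymp_P\frac{\log n}{r_n}.
$$

*Both statements also hold with $Q$ in place of $\hat Q$.*

Two further results mark the scope of the lower bound. A polynomial loss occurs without convexity or lower bounds on the densities. On the other hand, a very small penalty on the weights removes the loss for regular designs.

**Proposition 1.** *Under Assumptions 1 and 3, let $P$ have bounded support and a bounded density. Let $m\to\infty$ with $\log m=O(\log n)$. Then, for large $n$, every external $\hat g$ satisfies*

$$
\mathbb E(V(\hat g)-\nu)^2\ge \frac{c}{n/B+n^{d/(d+1)}\log^dn}.
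$$

**Proposition 2.** *Under Assumptions 1–3, add $\lambda|w|^2$ with $0<\lambda\le1$ to the objective in (1). Put $\Lambda_n=r_n\log(1/\lambda)/\log n$. If $\Lambda_n\to\infty$, Theorem 1 remains true. If $\Lambda_n\to0$, then $|\hat w|^2=O_P(1/n)$, and $|V_{KMM}-\nu|=O_P(n^{-1/2})$ for $g\in\mathcal H$.*

## 4 Empirical Risk Minimization

The same effective sample size governs learning. Let $\psi$ be a fixed finite vector of $C^\infty$ features, with $\psi_1\equiv1$ and $Q(\psi\psi^\top)$ invertible. The robust least squares program of Lam et al., without a penalty, is

$$
\hat\theta=\arg\min_\theta\Big\{-2\sum_j\hat w_j\big(y_j-\hat g(x_j)\big)\theta^\top\psi(x_j)+\hat Q\big[(\hat g-\theta^\top\psi)^2\big]\Big\}.
$$

Let $\theta^\star$ minimize the test squared loss. The excess risk is $\mathcal E=Q[((\hat\theta-\theta^\star)^\top\psi)^2]$.

**Theorem 3.** *Under Assumptions 1–3, $1/(N\mathcal E)=O_P(1)$ for every sequence of external control variates. If $g\in C^{d+1}(\mathbb R^d)$ and $\hat g=\hat g_\gamma$, then $\mathcal E\asymp_P1/N$.*

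On a polytope with $B\ge\sqrt n$, the excess risk is therefore of order $n^{-1/2}$, although the problem is finite-dimensional and strongly convex.

## 5 Examples

### 5.1 A Toy Problem without Shift

Let $P=Q$ be uniform on $[0,1]^d$, let $m=n$, and let the labels be independent fair signs. Then $\beta\equiv1$ and $g\equiv0$. The unweighted mean and $V_{NR}$ have error $O_P(n^{-1/2})$.

For $B\ge\sqrt n$, KMM keeps order $\sqrt n$ points, and its largest weight $\hat\beta_j$ is of order $\sqrt n$. The robust estimator has error of order $n^{-1/4}$, even when it is given the true $g$.

### 5.2 Normal Covariates

Extreme points of a normal sample are much better separated, and the loss is far greater.

**Proposition 3.** *Under Assumptions 1 and 3, let $P$ and $Q$ be nondegenerate normal laws. Let $m\to\infty$ with $\log m=O(\log n)$. With probability tending to one, at most $\log^{3d}n$ of the $\hat w_j$ lie in $(0,B/n)$. For large $n$, every external $\hat g$ satisfies*

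$$
\mathbb E(V(\hat g)-\nu)^2\ge\frac{c}{n/B+\log^{3d}n}.
$$

With $B=\infty$, no polynomial rate is possible, while (2) still holds.

## 6 Conclusion

For the Gaussian kernel and regular designs, the rate of robust importance weighting is set by the weight bound and the shape of the support. Reaching the canonical rate requires control of the weights themselves, through a bounded $B$ or a penalty.

Our lower bounds concern this family of estimators, with dimension and bandwidth fixed. They describe the exact solution of (1), and Proposition 2 suggests that a numerical solver's own regularization can mask the effect. We do not claim that the exponent $3d$ in Proposition 3 is sharp. Exact rates for $m\ll n$ and for finitely smooth kernels are not addressed here.

## 7 Appendix

Constants $c,C>0$ may change from line to line. They may depend on the fixed features of the problem and on a failure probability $\delta$, but not on $n,m,B,\epsilon$. We always take $n$ large.

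Let $\mathbb B_R$ be the closed Euclidean ball of radius $R\ge1$ about the origin. Put

$$
\phi(x)=e^{-|x|^2/2},\qquad W=\sum_j\hat w_j,\qquad \Delta h=\sum_j\hat w_jh(x_j)-\hat Qh,
$$

so that $|\Delta h|\le\hat L\|h\|_{\mathcal H}$.

### 7.1 Preliminaries

We use the following classical facts.

- A univariate polynomial $q$ of degree $D$ with $|q|\le1$ on $[-1,1]$ has $|q'|\le D^2$ there (Markov) and $|q'(0)|\le D$ (Bernstein).
- An even, $2\pi$-periodic, $M$-Lipschitz function is within $CM/D$ of a cosine polynomial of degree $D$ (Jackson).
- A function that is $C^s$ near a fixed cube is within $C_sD^{-s}\|h\|_{C^s}$ of $\Pi_D$ on that cube (Jackson).

**Lemma 1.** *(a) If $\|f\|_{\mathcal H}\le1$, $|u|=1$ and $k\ge k_R:=(8eR^2)^2$, then $(2R)^k|\partial_u^kf|/k!\le k^{-k/4}$. In particular, on $\mathbb B_R$, $f$ is within $k^{-k/4}$ of its Taylor polynomial of degree $k-1$.*

*(b) For fixed $a>0$, large $D$ and $p\in\Pi_D$, we have $\|p\phi\|_{\mathcal H}\le D^{3D}\sup_{[-a,a]^d}|p|$.*

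*Proof.* (a) Differentiating the reproducing identity gives $|\partial_u^kf|^2\le(2k-1)!!\le2^kk!$. The quantity in question is thus at most $(8eR^2/k)^{k/2}\le k^{-k/4}$.

(b) The functions $x^\alpha\phi/\sqrt{\alpha!}$ are orthonormal in $\mathcal H$ (Steinwart et al., 2006). Hence $\|p\phi\|_{\mathcal H}^2=\sum_\alpha(\partial^\alpha p(0))^2/\alpha!$. By repeated use of Markov's inequality, this is at most $e^d(D^2/a)^{2D}\sup|p|^2$. ∎

Since $\hat w\ge0$, any polynomial $p$ that is nonpositive at all training points satisfies

$$
\hat L\,\|p\phi\|_{\mathcal H}\ge\hat Q(p\phi). \tag{3}
$$

The next lemma turns a lower bound on $\hat L$ into sparsity. Its second step is a Remez-type argument for smooth functions (cf. Yomdin, 2014). Its third uses a large ghost sample, as in Devroye (1982).

**Lemma 2.** *Let $P$ have a bounded density, let $R\le n^{1/(2d)}$, and let $k\ge k_R$ be an integer. Put $\ell=\lceil k(1+12\log n/\log k)\rceil$, and allow a penalty $\lambda|w|^2$ in (1) with $0\le\lambda\le\ell^{-\ell/2}$. Outside an event of probability $2/n$, the following holds. If all covariates lie in $\mathbb B_R$ and*

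$$
\hat L\ge8e^{R^2/2}k^{-k/4},
$$

*then fewer than $5\ell^d$ of the $\hat w_j$ lie in $(0,B/n)$.*

*Proof.* *Step 1: optimality.* Uniform weights are feasible, so $\hat L\le2$. As $\|\phi\|_{\mathcal H}=1$, we get $\sum_j\hat w_j\phi(x_j)\le3$, and hence $W\le3e^{R^2/2}$.

Let $f=(\sum_j\hat w_j\Phi(x_j)-\hat Q\Phi)/\hat L$, which has norm one. The Karush–Kuhn–Tucker conditions give a number $\tau$ with $\tau(W-1)\ge0$ such that $F=f+\tau$ satisfies

$$
F(x_j)=-\lambda\hat w_j/\hat L\qquad\text{whenever }0<\hat w_j<B/n .
$$

At these points $|F|\le\eta:=\ell^{-\ell/4}$. Moreover $\Delta F=\hat L+\tau(W-1)\ge\hat L$, so

$$
M:=\max_{\mathbb B_R}|F|\ge\frac{\hat L}{1+W}\ge2k^{-k/4}.
$$

*Step 2: $F$ is small only on a small set.* Take a segment from a maximizer of $|F|$ to the boundary of $\mathbb B_R$, parametrized by $[0,1]$. Suppose that $|F|\le3\eta$ on a parameter set of measure $\omega>0$. This set contains points $s_1<\dots<s_k$ with $|s_i-s_j|\ge|i-j|\omega/k$.

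Interpolate $F$ at these points and evaluate at $0$. By Lemma 1(a), the remainder is at most $k^{-k/4}\le M/2$. Lagrange's formula then gives

$$
\frac M2\le3\eta\sum_{i=1}^k\frac{(k/\omega)^{k-1}}{(i-1)!\,(k-i)!}\le3\eta\Big(\frac{2e}\omega\Big)^k .
$$

Since $\eta/M\le k^{-(\ell-k)/4}\le n^{-3k}$, we obtain $\omega\le Cn^{-3}$. Integrating in polar coordinates about the maximizer yields

$$
P\{x\in\mathbb B_R:|F(x)|\le3\eta\}\le CR^dn^{-3}\le\frac1{2n^2}.
$$

*Step 3: counting.* Let $\pi\in\Pi_{\ell-1}$ be the Taylor polynomial of $F$, and let $S=\{x\in\mathbb B_R:|\pi(x)|\le2\eta\}$. As $|F-\pi|\le\eta$, the set $S$ contains all the points to be counted, and $P(S)\le1/(2n^2)$.

Nonnegativity sets of polynomials in $\Pi_{\ell-1}$ have VC dimension at most $\ell^d$. By Sauer's lemma, sets of the form $S$ cut out at most $(n+1)^{4\ell^d}$ subsets of any $n+n^2$ points.

Draw $n^2$ further points from $P$. If some set of this form has mass at most $1/(2n^2)$ and contains at least $5\ell^d$ original points, then with conditional probability at least $1/2$ it contains no new point. Under a random permutation of all the points, a given subset of size at least $5\ell^d$ falls among the first $n$ with probability at most $(n+1)^{-5\ell^d}$. Such a set therefore exists with probability at most $2(n+1)^{-\ell^d}\le2/n$. ∎

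### 7.2 Approximation Theory Estimates

Here Assumptions 1–3 hold. Translate so that $0$ is interior to $\mathcal X$. Then $t_u(0)\ge c$ for all $u$.

The doubling property in Lemma 3 and parts (a) and (b) of Lemma 4 go back to Dubiner (1995) and Dai and Prymak (2024). We include proofs of the forms needed.

**Lemma 3.** *(a) $v(x,ar)\le a^{2d}v(x,r)$ for $a\ge1$, and $r^{2d}\le v(x,r)\le Cr^d$ for $r\le1$.*

*(b) For each $M$ there is $A$ such that $v(x,Ar)\ge Mv(x,r)$ whenever $Ar\le1/2$.*

*(c) $n^{-1/d}\le r_n\le(\log n/n)^{1/(2d)}$, and $I_n(2r_n)\le1<I_n(r_n/2)$.*

*Proof.* (a) For $s\in[0,1]$, Minkowski's inequality gives $|\sqrt{(1-s)t+st'}-\sqrt t|\le\sqrt s\,|\sqrt{t'}-\sqrt t|$. Since $t_u$ is affine,

$$
x+s\big(U(x,r)-x\big)\subset U(x,\sqrt s\,r). \tag{4}
$$

This proves doubling. The lower bound follows because $U(x,1)=\mathcal X$. The upper bound follows from $|x-y|\le2\operatorname{diam}(\mathcal X)\varrho(x,y)$.

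(b) The set $\mathcal X$ is connected and has $\varrho$-diameter one. For $r\le1/6$, choose $y$ with $\varrho(x,y)=3r$. The ball $U(y,r)$ lies in $U(x,4r)\setminus U(x,r)$, and $v(y,r)\ge4^{-2d}v(x,r)$ by (a). Thus $v(x,4r)\ge(1+4^{-2d})v(x,r)$. Now iterate.

(c) The function $e^{-nv}/v$ decreases in $v$, so $I_n$ is nonincreasing. The bounds on $r_n$ follow by inserting those of (a). ∎

Put $\kappa=2d+1$. Summing over dyadic shells and using doubling gives

$$
\int(1+D\varrho(z,x))^{-\kappa}\,d\mu(x)\le Cv(z,1/D). \tag{5}
$$

**Lemma 4.** *Let $D\ge1$ and $p\in\Pi_D$.*

*(a) $|p(x)-p(y)|\le CD\varrho(x,y)\sup_{\mathcal X}|p|$ for $x,y\in\mathcal X$.*

*(b) For each $z\in\mathcal X$ there is $J_z\in\Pi_{CD}$ with $J_z(z)=1$ and, on $\mathcal X$,*

$$
0\le J_z\le\min\{1,\ C(1+D\varrho(z,\cdot))^{-\kappa}\}.
$$

*Moreover, $J_z\ge1/2$ on $U(z,c/D)$.*

*(c) The Peetre maximal function $p^*(z)=\max_{y\in\mathcal X}|p(y)|(1+D\varrho(y,z))^{-\kappa}$ satisfies $\mu p^*\le C\mu|p|$, and*

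$$
|p(y)-p(z)|\le CD\varrho(y,z)\,p^*(z)\qquad\text{if }\varrho(y,z)\le c/D. \tag{6}
$$

*Proof.* (a) We may assume $\sup_{\mathcal X}|p|=1$ and $0<r:=\varrho(x,y)\le1/(2D)$. Put $x'=(1-r^2)x$, $y'=(1-r^2)y$ and $b=y'-x'$. By Markov's inequality on chords through $0$, moving $x$ to $x'$ or $y$ to $y'$ changes $p$ by at most $CD^2r^2\le CDr$.

For $z\in[x',y']$ we have $t_u(z)\ge\frac34\min\{t_u(x),t_u(y)\}+cr^2$. Hence

$$
|\langle u,b\rangle|\le C|t_u(x)-t_u(y)|\le Cr\sqrt{t_u(z)} .
$$

Consider the parabola $\Gamma(s)=(1-s^2)z+c_1sb/r$ for $|s|\le1/2$. If $c_1$ is small, then for all $u$,

$$
t_u(\Gamma(s))\ge\tfrac34t_u(z)+cs^2-Cc_1|s|\sqrt{t_u(z)}\ge0 .
$$

So the parabola lies in $\mathcal X$. Bernstein's inequality for $p\circ\Gamma$ gives $|\langle b,\nabla p(z)\rangle|\le CDr$. Integrate along $[x',y']$.

(b) For $i\ge1$ put $r=2^i/D$. If the shell $\{r\le\varrho(z,\cdot)<2r\}$ is nonempty, doubling lets us cover it by at most $C$ balls $U(y,r/2)$ centred in it. For each such ball, choose $u$ attaining $\varrho(z,y)$.

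Substitute $t=\sin^2(\vartheta/2)$ and apply Jackson's theorem. This gives a polynomial $q(t)$ of degree at most $C/r$ that is within $1/8$ of $\min\{1,\,2|\sqrt t-\sqrt{t_u(z)}|/r\}$ on $[0,1]$. The factor

$$
1-\tfrac{16}{25}\big(q(t_u(x))-q(t_u(z))\big)^2
$$

lies in $[0,1]$ on $\mathcal X$, equals $1$ at $z$, and is at most $16/25$ on $U(y,r/2)$.

Raise this factor to the power $2\kappa i$, and let $J_z$ be the product over all balls and shells. Then $J_z\le2^{-\kappa i}$ on shell $i$, and the degree is at most $\sum_iCiD2^{-i}\le CD$. The last claim follows from (a).

(c) Applying (a) to $(p-p(z))J_z$, which is bounded by $Cp^*(z)$, gives (6).

Let $y$ attain $p^*(z)$. By the triangle inequality, $p^*(y)\le(1+D\varrho(y,z))^\kappa p^*(z)=|p(y)|$. By (6), $|p|\ge|p(y)|/2$ on $U(y,c/D)$. Doubling then gives

$$
p^*(z)\le C\int\frac{|p(x)|\,(1+D\varrho(x,z))^{-\kappa}}{v(x,1/D)}\,d\mu(x).
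$$

Integrate in $z$ and use (5). ∎

We now construct a positive rule below the threshold. The final duality step follows Mhaskar, Narcowich and Ward (2001).

**Lemma 5.** *For each $\delta>0$ there is $c>0$ such that, with $D=\lfloor c/r_n\rfloor$, the following holds with probability at least $1-\delta$. There is $b\in[0,B_0/n]^n$ such that, for all $p\in\Pi_D$,*

$$
\sum_jb_jp(x_j)=\hat Qp\qquad\text{and}\qquad|\hat Qp|\le C\mu|p| .
$$

*Proof.* Fix a small $\eta>0$, and let $r=Ar_n$. Take a maximal set of points $z$ with mutual distances greater than $r$. Its Voronoi cells satisfy $U(z,r/2)\subset E_z\subset U(z,r)$.

Given any $M$, Lemma 3(a,b) lets us choose $A$ so that $v(x,2r_n)\le v(z,r/2)/M$ for all $x\in U(z,r/2)$. Therefore

$$
1\ge I_n(2r_n)\ge M\sum_z e^{-nv(z,r/2)/M}.
$$

By Chernoff's bound and $m\ge n$, all the ratios $\hat P(E_z)/P(E_z)$ and $\hat Q(E_z)/Q(E_z)$ lie in $[1-\eta,1+\eta]$, except with probability at most $4\sum_ze^{-c\eta^2nv(z,r/2)}$. For large $M$, this is at most $4/M\le\delta$.

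Work on this event, and take $D=\lfloor\eta/r\rfloor$. Let $h$ be $p$ or its positive part $p_+$. By (6), on each cell $h$ differs from its $P$-average by at most $C\eta$ times the $P$-average of $p^*$. The same holds for $Q$. Summing over cells and using Lemma 4(c),

$$
|\hat Ph-Ph|+|\hat Qh-Qh|\le C\eta\,\mu|p|,
$$

with $C$ independent of $\eta$. This proves the second claim.

For the first claim, note that

$$
Qp-B_0Pp_+\le-(B_0-\sup\beta)Pp_+-(\inf\beta)Pp_-\le-c\,\mu|p|.
$$

So for small $\eta$, $\hat Qp\le B_0\hat Pp_+$ for all $p\in\Pi_D$. The right side is the support function of the compact convex set of functionals $p\mapsto\sum_jb_jp(x_j)$ with $b\in[0,B_0/n]^n$. Hence $\hat Q$ belongs to that set. ∎

Above the threshold, we use a polynomial that is positive only inside a hole. Kuperberg (2004) uses such polynomials to show that positive rules on simple polytopes must form nets. Here the hole must also contain test points.

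**Lemma 6.** *For each $\delta>0$ there is $C$ such that, with $D=\lceil C/r_n\rceil$, the following holds with probability at least $1-\delta$. Some $p\in\Pi_D$ has $|p|\le1$ on $\mathcal X$, is nonpositive at every training point, and satisfies*

$$
\min\{\hat Qp,\ \hat Q(p\phi)\}\ge cD^{-2d}.
$$

*Proof.* *Step 1: the vacant set is large.* Let $r=ar_n$ and $G=\{x\in\mathcal X:\min_j\varrho(x,x_j)>r\}$. We show that, for small $a$, $n\mu(G)$ exceeds any given constant with probability as close to one as desired.

Take a maximal set of points $z$ with mutual distances greater than $4r$. Put $b_z=nv(z,r)$ and

$$
S=\sum_z\min\{1,b_z\}\,\mathbf 1\{U(z,2r)\text{ contains no training point}\}\le n\mu(G).
$$

The balls are disjoint, so the indicators are negatively correlated and $\operatorname{Var}S\le\mathbb ES$. The balls $U(z,4r)$ cover $\mathcal X$, so doubling gives

$$
\mathbb ES\ge\sum_zb_ze^{-Cb_z}\ge cH,\qquad H:=n\int e^{-C_1nv(x,r)}d\mu(x),
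$$

with constants independent of $a$. By Chebyshev's inequality, it suffices to make $H$ large.

Fix $T\ge1$ and put $s(x)=nv(x,r_n/2)$. By Lemma 3(b), choose $a$ so that $C_1nv(x,r)\le s(x)/(2\cdot16^dT)$ for all $x$. There are two cases.

- If $s\ge T$ everywhere, then $H\ge n\int e^{-s}d\mu\ge T\,I_n(r_n/2)>T$.
- Otherwise $s(z)<T$ for some $z$. Let $r'$ be the first of $r_n,2r_n,4r_n,\dots$ with $nv(z,r')\ge T$. On $U(z,r')$ we have $s\le nv(z,2r')\le16^dT$. Hence $H\ge Te^{-1/2}$.

*Step 2: a test point in a hole.* Condition on a training sample for which $nQ(G)\ge T'$, with $T'$ a large constant. Choose $G'\subset G$ with $Q(G')=T'/n$. With probability at least $1-e^{-T'/3}$, one of the first $\lfloor m/2\rfloor$ test points lies in $G'$. Let $z$ be the first that does.

Given its index and value, the other test points are independent. The earlier ones have law at most $2Q$, and the later ones, at least $m/2$ in number, have law $Q$.

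Take $J_z$ from Lemma 4(b) with parameter $D_0$, and write $v=v(z,1/D_0)$. With probability at least $1-\delta/3$,

$$
\hat QJ_z\le C_2(1/m+v),\qquad \hat Q(J_z^2)\ge c_2(1/m+v),
$$

where $c_2\le C_2$ do not depend on $D_0$. The first bound follows from (5) and a first-moment bound. For the second, the point $z$ suffices when $mv$ is below a large constant. Otherwise, apply Chebyshev's inequality to the number of later points in $U(z,c/D_0)$.

Put $\eta=c_2\min_{\mathcal X}\phi/(2C_2)$. Since $z\in G$, taking $D_0=\lceil C/r_n\rceil$ with $C$ large ensures $J_z(x_j)\le\eta$ for all $j$. Then $p=J_z(J_z-\eta)$ is nonpositive at the training points. Both $\hat Qp$ and $\hat Q(p\phi)$ are at least

$$
\big(\min_{\mathcal X}\phi\big)\hat Q(J_z^2)-\eta\,\hat QJ_z\ge cv\ge cD_0^{-2d}.
$$

The degree of $p$ is at most $CD_0$. ∎

Both lemmas hold with $Q$ in place of $\hat Q$. In Lemma 6, take any $z\in G$ and use $QJ_z\le Cv$ and $Q(J_z^2)\ge cv$.

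### 7.3 Main Proofs

Fix $\delta>0$ and $R$ with $\mathcal X\subset\mathbb B_R$. Write $D_-$ and $D_+$ for the degrees in Lemmas 5 and 6, and work on the events of those lemmas. Both degrees are of order $1/r_n$. By Lemma 3(c), their logarithms are of order $\log n$.

**Proof of Theorem 2.** The two lemmas give $D_-\le D_n^*<D_+$.

The vector $b$ of Lemma 5 sums to one, so it is feasible in (1). Replacing each $f$ in the unit ball of $\mathcal H$ by its Taylor polynomial gives $L(b)\le2D_-^{-D_-/4}$. In the other direction, combine (3), Lemma 6 and Lemma 1(b). Together these give

$$
D_+^{-4D_+}\le\hat L\le2D_-^{-D_-/4}, \tag{7}
$$

which proves the second claim. ∎

**Proof of Theorem 1.** *Balance.* Put $D'=\lfloor D_-/24\rfloor$. By (7) and Lemma 1(b),

$$
|\Delta(p\phi)|\le CD_-^{-D_-/8}\sup_{\mathcal X}|p|\qquad\text{for }p\in\Pi_{D'}. \tag{8}
$$

For $h\in C^s$, approximate $h/\phi$ from $\Pi_{D'}$ by Jackson's theorem. Step 1 of Lemma 2 gives $W\le C$, so

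$$
|\Delta h|\le C_sr_n^s\|h\|_{C^s}, \tag{9}
$$

where the norm is taken near a fixed cube containing $\mathcal X$. Taking $h=1$ gives $W=1+o(1)$.

(a) Choose $J=J_{x_j}$ from Lemma 4(b), with parameter a small multiple of $D'$, so that $J\in\Pi_{D'}$. By (8), Lemma 5, (5) and Lemma 3(a),

$$
\hat w_j\phi(x_j)\le\sum_i\hat w_i(J\phi)(x_i)\le\hat QJ+CD_-^{-D_-/8}\le Cr_n^d .
$$

Together with $\hat w_j\le B/n$, this gives $\max_j\hat w_j\le C/N$.

By (7), Lemma 2 applies with $k=20D_+$. Since $\log k\asymp\log n$, we have $\ell\le C/r_n$. At most $nW/B$ weights equal $B/n$, so the number $N_+$ of positive weights is at most $nW/B+5\ell^d\le CN$. Hence

$$
\frac cN\le\frac{W^2}{N_+}\le\sum_j\hat w_j^2\le W\max_j\hat w_j\le\frac CN,
$$

which proves all three claims.

(b) Condition on the covariates and on $\hat g$. Then $V(\hat g)$ is a constant plus $\sum_j\hat w_j\xi_j$, where the $\xi_j=y_j-g(x_j)$ are independent and centred, with $|\xi_j|\le2$ and variance at least $\sigma^2$. The Berry–Esseen theorem and part (a) give

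$$
\sup_{t\in\mathbb R}\ \mathbb P\big(|V(\hat g)-t|\le aN^{-1/2}\,\big|\,\text{covariates},\hat g\big)
\le C\,\frac{aN^{-1/2}+\max_j\hat w_j}{|\hat w|}\le C(a+N^{-1/2}). \tag{10}
$$

Let $n\to\infty$, then $a\downarrow0$, and finally $\delta\downarrow0$.

(c) Decompose

$$
V_{KMM}-\nu=\sum_j\hat w_j\xi_j+\Delta g+(\hat Q-Q)g .
$$

The three terms are $O_P(N^{-1/2})$, $O_P(r_n^s)$ and $O_P(m^{-1/2})$. By Lemma 3(c), $N\le2n\le2m$, and $r_n^s=o(n^{-1/2})$ when $s>d$. Part (b) with $\hat g=0$ supplies the lower bound.

Finally, comparison with $f=0$ gives $\gamma\|\hat g_\gamma\|_{\mathcal H}^2\le1$, whichever labels are used. So $|V_R-V_{KMM}|\le\gamma^{-1/2}\hat L$, which by (7) is smaller than every power of $1/n$. ∎

**Proof of Corollary 1.** It suffices to evaluate $r_n$.

*Polytopes, upper bound.* Write $x=\sum_i\lambda_iz_i$ as a convex combination of the vertices, with $\lambda_0\ge\lambda_1\ge\cdots$. Then $\lambda_0\ge c$, and the distance $\operatorname{dist}(x)$ from $x$ to the vertex set is at most $C\lambda_1$.

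The number $\sqrt{t_u(x)}$ is the Euclidean norm of the vector $(\sqrt{\lambda_it_u(z_i)})_i$. Moving mass $s$ from $z_0$ to $z_1$ therefore moves $x$ by at most $2s/\sqrt{\lambda_1}$ in $\varrho$. So for small $r$, the convex set $U(x,r)$ contains a segment of length $cr\sqrt{\operatorname{dist}(x)}$. By (4), it also contains a Euclidean ball of radius $cr^2$. Hence

$$
v(x,r)\ge cr^{2d}\big(1+\sqrt{\operatorname{dist}(x)}/r\big).
$$

Rescaling by $r^2$ about each vertex gives

$$
I_n(r)\le C\int_{\mathbb R^d}e^{-cnr^{2d}(1+\sqrt{|y|})}\,dy,
$$

which is at most one when $nr^{2d}$ is a large constant.

*Polytopes, lower bound.* At a vertex $z$, some $u$ satisfies $t_u(x)\asymp|x-z|$ on $\mathcal X$. Let $r_0=n^{-1/(2d)}$. The set $\{x\in\mathcal X:|x-z|\le r_0^2\}$ has measure at least $c/n$, and $v(x,r_0)\le C/n$ on it. By Lemma 3(b), for any $\eta>0$ there is $a>0$ with $v(x,ar_0)\le\eta/n$ on this set. Then $I_n(ar_0)\ge ce^{-\eta}/\eta>1$ for small $\eta$.

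*Any body with $d\ge2$, lower bound.* The set $\mathcal X\setminus(1-r^2)\mathcal X$ has measure at least $r^2$. Each of its points has $t_u(x)\le r^2$ for some $u$. Then $U(x,r)$ lies in a slab of width $Cr^2$ and in a Euclidean ball of radius $Cr$, so $v(x,r)\le Cr^{d+1}$. Thus

$$
I_n(r)\ge cr^{1-d}e^{-Cnr^{d+1}}>1\qquad\text{at } r=c(\log n/n)^{1/(d+1)} .
$$

*Smooth bodies, upper bound.* Each point of $\mathcal X$ lies in a ball of fixed radius contained in $\mathcal X$. Up to a constant factor, $\varrho$ is bounded by the corresponding metric of that ball, because adding a nonnegative constant to both depths shrinks the difference of their square roots.

For the unit ball, put $\tilde x=(x,\sqrt{1-|x|^2})$. Then $\sqrt{1-\langle u,x\rangle}=|\tilde x-(u,0)|/\sqrt2$, so the metric is at most $C|\tilde x-\tilde y|$. A spherical cap of radius $r$ projects to a set of volume at least $cr^{d+1}$. Hence $v(x,r)\ge cr^{d+1}$, and $I_n(r)\le1$ at $r=C(\log n/n)^{1/(d+1)}$. ∎

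**Proof of Propositions 1 and 3.** In each case we choose a test point $x^*$, an affine function $t$ with $t(x^*)=0$, and a quadratic $E$.

*Bounded support.* Let $\mathbb B_R$ contain the support, and let $x^*$ be the test point of largest norm. Put $t(x)=\langle x^*-x,x^*\rangle/|x^*|$. Every test point satisfies $0\le t\le2R$ and $|x-x^*|^2\le2Rt$. Set

$$
h=cn^{-2/(d+1)},\qquad E(x)=1-\frac{t(x)^2}{4h^2}-\frac{|x-x^*|^2}{8Rh}.
$$

Then $E>0$ at the test points with $t\le h$. The set $\{E>0\}$ has volume at most $Ch^{(d+1)/2}$ and is independent of the training sample. For small $c$, it contains no training point with probability at least $0.9$.

*Normal laws.* With probability tending to one, all covariates lie in $\mathbb B_R$ for $R=C\sqrt{\log n}$. Let $x^*$ be the test point with the largest first coordinate, and let $t(x)$ be the first coordinate of $x^*-x$. Set $h=1/\log n$ and $E=1-n^4t^2$.

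The top spacing of a normal sample, multiplied by $\sqrt{\log m}$, converges to an exponential law. So with probability tending to one, $x^*$ is the only test point with $t\le h$. The slab $\{E>0\}$ contains no training point with probability $1-O(1/n)$.

*Common argument.* Rescale the Chebyshev polynomial of degree $D$ to $[h,2R]$ and normalize it at $0$. The result $q$ satisfies

$$
q(0)=1,\qquad |q|\le2e^{-cD\sqrt{h/R}}\ \text{ on }[h,2R],\qquad |q|\le C^D\ \text{ on }[-2R,2R].
$$

Take $D=\lceil C\sqrt{R/h}\,\log n\rceil$ and $p=q(t)^2E$. Then $p\le0$ at the training points, and $|p|\le C^Dn^5$ on $\mathbb B_R$. If the constant in $D$ is large,

$$
\hat Q(p\phi)\ge\frac{e^{-R^2/2}}m-4n^5e^{-2cD\sqrt{h/R}}\ge n^{-C}.
$$

By (3) and Lemma 1(b), $\hat L\ge D^{-CD}$. We now apply Lemma 2.

- For bounded support, take $k=\lceil CD\rceil$. Then $\ell\le Cn^{1/(d+1)}\log n$.
- For normal laws, $D\asymp\log^{7/4}n$, so $k=\lceil k_R\rceil\asymp\log^2n$ suffices. Then $\ell=o(\log^3n)$, which proves the sparsity claim.

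The weights $\beta(x_j)/\sum_i\beta(x_i)$ are feasible with probability tending to one, and their objective value tends to zero in probability. Hence $W\ge\hat Q\phi-\hat L\ge c$ with probability tending to one. With probability at least $1/2$, the conditional variance of $V(\hat g)$ is therefore at least

$$
\sigma^2|\hat w|^2\ge\frac{\sigma^2W^2}{nW/B+5\ell^d}\ge\frac c{n/B+\ell^d}.
$$

Taking expectations proves both lower bounds. ∎

**Proof of Proposition 2.** Comparison with the vector $b$ of Lemma 5 gives

$$
\hat L^2+\lambda|\hat w|^2\le4D_-^{-D_-/2}+\lambda B_0/n .
$$

If $\Lambda_n\to\infty$, the second term on the right is negligible, so (7) holds with $3$ in place of $2$. Its lower bound used only $\hat w\ge0$. Also $\lambda\le\ell^{-\ell/2}$ for large $n$, so Lemma 2 applies. The proof of Theorem 1 is then unchanged.

If $\Lambda_n\to0$, the first term on the right is $o(\lambda/n)$. Hence $|\hat w|^2$ and $\hat L^2$ are both $O_P(1/n)$. Use the decomposition in the proof of Theorem 1(c), with $|\Delta g|\le\hat L\|g\|_{\mathcal H}$. ∎

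**Proof of Theorem 3.** We have $\mathcal E\asymp|\hat\theta-\theta^\star|^2$. The normal equations read

$$
\hat Q(\psi\psi^\top)(\hat\theta-\theta^\star)=\sum_j\hat w_j\xi_j\psi(x_j)+\Delta(g\psi)-\Delta(\hat g\psi)+\hat Q\big[(g-\psi^\top\theta^\star)\psi\big].
$$

Since $\psi_1\equiv1$, the first coordinate of the right side is $V(\hat g)-\hat Q(\psi^\top\theta^\star)$. Its absolute value is thus at most $C|\hat\theta-\theta^\star|$, and (10) gives the lower bound. The same bound holds for $\hat g_\gamma$ fitted on any labels, because $V_R-V_{KMM}$ is negligible.

For the upper bound, $\hat Q(\psi\psi^\top)$ converges in probability to an invertible matrix. The first term on the right is $O_P(N^{-1/2})$ by Theorem 1(a). The second is $o_P(n^{-1/2})$ by (9) with $s=d+1$. So is the third, by (9) with $s$ large, since $\|\hat g_\gamma\psi\|_{C^s}\le C_s\gamma^{-1/2}$. The last is an average of $m$ bounded, independent, centred vectors. Hence $|\hat\theta-\theta^\star|=O_P(N^{-1/2})$. ∎
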